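# Balanced Forward Tree Search for Optimal Control: Accuracy, Complexity, and Controllability

Claude

*Autonomous unpublished manuscript*

## Abstract

Deshpande and How showed that, for differentially flat systems, a pruned forward tree of size polynomial in the horizon $K$ contains a near-optimal trajectory. Growing their tree takes exponentially many rollouts in the inverse accuracy $1/\delta$. We make the work polynomial in both $K$ and $1/\delta$, in fixed dimension, when the cost and constraints split over arbitrarily short time steps. Their hypothesis of splitting over unit windows provably does not suffice for this. As in their theorem, the benchmark is the best trajectory with a margin of order $\delta$ in every constraint.

For additive costs, a new pruning rule makes successive pruning errors cancel. On flat systems with $n$ states and $d$ outputs it uses $\widetilde O(K^{d+1}\delta^{-(4n/3+7d/6+1)})$ rollouts, and the accuracy exponent falls to $4n/3+1$ when the flat inputs range over a box. The method also applies without flatness. For an open dense set of smooth control-affine systems on a bounded domain, with at least two independent inputs ranging over a box, it uses $\widetilde O(K\delta^{-(8n/3+2)})$ rollouts. For flat systems with pointwise Lipschitz costs and obstacles, we show that the worst-case number of evaluations needed is $\Theta(K^{d+1}\delta^{-(n+1)})$.

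## 1 Introduction

This paper concerns the total work that a forward-propagation planner must spend to certify a given solution quality. Such planners only simulate the dynamics, so they apply where boundary value problems are hard to solve. Most of their guarantees are asymptotic.

Deshpande and How (2026, Theorem 5.17) proved a deterministic finite-sample guarantee. For a flat system with $n$ states and $d$ outputs, their algorithm DFT\* keeps $O(K^{d+1}\delta^{-n})$ nodes. Its cost is within $O(L_J\delta)$ of the best smooth trajectory having input and predicate margins of order $\delta$, where $L_J$ is the Lipschitz constant of the cost.

That theorem has two limitations. Every node is expanded by commands that cover all local trajectories of unit duration, which takes $2^{\Omega(1/\delta)}$ commands by their Proposition 5.12. The system must also be flat and must avoid the singularities of its flatness maps.

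Shorter commands reduce the branching, but the tree must then be pruned about $1/\delta$ times per unit time. If the pruning errors are simply added, the cells must have side $\delta^2$. We instead let each node carry its accumulated rounding error and compete on its cost plus a convex penalty of that error. Together with lattices that move with the drift, this permits a spacing as large as about $\delta^{4/3}$. Every tree path remains an exact trajectory.

Our contributions, all for fixed dimension and relative to trajectories with margins, are the following.

- **Polynomial work.** A forward search polynomial in horizon and inverse accuracy on flat systems, for problems that split over short steps. Its exponent is smaller for additive costs (Theorem 5.5, Corollary 5.8).
- **Systems that are not flat.** The same guarantee on bounded domains for driftless bracket-generating systems with inputs in a neighborhood of zero, and for generic smooth control-affine systems with at least two independent inputs (Theorem 5.6, Proposition 5.7).
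- **Lower bounds.** On flat systems with pointwise Lipschitz data, the search can be run with the optimal worst-case number of cost and obstacle evaluations. Under the hypotheses of Deshpande and How alone, exponentially many evaluations are necessary (Theorem 5.9).

Section 2 discusses earlier work. Sections 3 and 4 give the background and the problem. Section 5 states the results, and the Appendix proves them.

## 2 Related Work

We compare our bounds with three lines of work and identify the ideas we borrow.

**Table 1.** Rollouts on flat systems at accuracy $\delta$. The problem classes are defined in Section 4.

| Method | Problem class | Rollouts |
|---|---|---|
| DFT\* | Windowed | $K^{d+1}\exp O(\delta^{-1}\log(2/\delta))$ |
| This work | Stepwise | $O(K^{d+1}\delta^{-(2n+d+1)})$ |
| This work | Additive | $\widetilde O(K^{d+1}\delta^{-(4n/3+7d/6+1)})$ |
| This work | Additive, box inputs | $\widetilde O(K^{d+1}\delta^{-(4n/3+1)})$ |

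### 2.1 Forward Propagation and Lattice Search

SST (Li et al. 2016), GLC (Paden and Frazzoli 2016) and RDG (Moncton and Frew 2026b) prune by cost within small regions and have asymptotic guarantees. We take the term *witness* from SST. Pruning can remove every path near the optimum, so a proof must follow a sequence of surviving nodes (Moncton and Frew 2026a). We do this with the window-by-window correction of Deshpande and How.

Polynomial approximation schemes are classical for minimum-time motion of second-order systems with $d$ degrees of freedom. Known accuracy exponents include $3d$ for decoupled bounds and $6d-1$ for coupled bounds (Donald and Xavier 1995), and $4d-2$ with nonuniform discretization (Reif and Wang 2000). Our exponent for fully actuated mechanical systems with box inputs is $8d/3+1$, moving obstacles included. The objectives and margins differ, so neither statement contains the other.

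### 2.2 Grid Methods and Rounding

Fully discrete Euler schemes use a mesh of order $\delta^2$ (Beyn and Rieger 2007), and Theorem 5.5(c) follows the same accounting. Unbiased rounding underlies Markov chain approximation (Kushner and Dupuis 2001). For time step $h$ and mesh $k$, semi-Lagrangian estimates of order $h+k/\sqrt h$ correspond to a mesh $\delta^{3/2}$ (González and Tidball 1991; Philipp et al. 2014). De Frutos and Novo (2026) report estimates of order $h+k$ in a related setting.

These estimates concern reachable sets or value functions on a grid. Our nodes are true states, and our tracking bound is uniform in the horizon. The hyperbolic cosine potential comes from balancing games (Spencer 1977). Carrying a rounding error forward is the idea of error diffusion and sum-up rounding (Sager et al. 2012). Moving a grid with the flow is a standard way to reduce numerical diffusion.

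### 2.3 Second-Order Controllability

Local controllability in the absence of the Goh condition goes back to Goh (1966) and Agrachev and Sarychev (1996). Chitour et al. (2008) proved that generic systems have no nonconstant Goh trajectories. We need a uniform quantitative form that includes equilibria, so we supply proofs. Our reduction to smooth arcs follows Agrachev and Gauthier (2001).

## 3 Preliminaries

This section records two classical results and a definition. Throughout, $|\cdot|$ is the maximum norm.

### 3.1 Vector Balancing

**Theorem 3.1 (Bárány and Grinberg 1981).** *Let $S_1,\dots,S_N$ be subsets of the unit ball of a norm on $\mathbb R^m$, each containing $0$ in its convex hull. There are $v_k\in S_k$ such that every partial sum $v_1+\dots+v_k$ has norm at most $2m$.*

### 3.2 Lie Brackets and Singular Arcs

Consider the system
$$\dot x=f(x,u)=f_0(x)+F(x)u,\qquad F=(f_1,\dots,f_m),\tag{1}$$
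with $x\in\mathbb R^n$ and $1\le m\le n$. For smooth fields, write $[f_i,f_j]=Df_j\,f_i-Df_i\,f_j$.

**Definition 3.2 (Singular and Goh arcs).** A solution $(x,u)$ on $[0,1]$ is *singular* if some nonzero solution of $\dot p=-D_xf(x,u)^\top p$ is orthogonal to $f_1(x(t)),\dots,f_m(x(t))$ for all $t$. It is *Goh* if such a $p$ is also orthogonal to every $[f_i,f_j](x(t))$, $1\le i,j\le m$.

**Theorem 3.3 (Nagel, Stein and Wainger 1985).** *Let $f_0=0$. Suppose the smooth fields $f_i$ and their brackets of length at most $r$ span $\mathbb R^n$ on a compact set $X$. For some $C$, every $x$ within $1/C$ of a point $x'\in X$ can be steered to $x'$ with $|u|\le1$ in time at most $C|x-x'|^{1/r}$.*

## 4 Problem Formulation

Fix a set $D\subset\mathbb R^n\times\mathbb R^m$ of allowed state–input pairs. A solution of (1) is *admissible*, or a *trajectory*, if $(x,u)\in D$ almost everywhere. Given an integer horizon $K$, the problem is
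$$\min J(x(\cdot))\quad\text{over trajectories on }[0,K]\text{ with }x(0)=x_{\rm init},\ \ g(x(\cdot))\ge0\ \ \forall g\in\mathcal G.\tag{2}$$
A trajectory is *$\varepsilon$-eroded* if $(x,u)$ lies almost everywhere in
$$D^\varepsilon=\{z:\ z+[-\varepsilon,\varepsilon]^{n+m}\subset D\}.$$

### 4.1 Assumptions

(i) **Regularity.** For some $L\ge1$, the maps $f_0,F$ are $L$-Lipschitz on $\mathbb R^n$, $\|F\|\le L$, and $|u|,|f(x,u)|\le L$ on $D$. If $D$ is bounded, smooth fields satisfy this after a cutoff.

(ii) **Exact rollouts.** As in Deshpande and How, we can propagate a command, test its admissibility, and evaluate the cost and predicates on it. We measure work by the number of these *rollouts*.

We say that the system has *box inputs* if $D=X\times[-1,1]^m$ and $|F(x)u|\ge|u|/L$ for all $x\in X$ and all $u$. This is assumed only where stated.

Let $\mathcal V$ be the number of unit lattice cubes meeting the set reachable from $x_{\rm init}$ within time $K$. Always $\mathcal V=O(K^n)$, and $\mathcal V$ is bounded independently of $K$ when $D$ is bounded.

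For $h=1/N$, put $I_k=[kh,(k+1)h]$. A *broken curve* is a list of trajectories on $I_0,\dots,I_{KN-1}$ whose endpoints need not match.

**Definition 4.1 (Splitting).** Problem (2) *splits at step $h$* if both conditions below hold, with Lipschitz constants taken in the supremum norm.

1. Each predicate is $g=\min_k g_k(x|_{I_k})$, with every $g_k$ being $L_g$-Lipschitz.
2. $J=\Sigma_{KN}$, where $\Sigma_{k+1}=\psi_k(\Sigma_k,x|_{I_k})$ and $\psi_k$ is nondecreasing in $\Sigma_k$. This recursion defines an $L_J$-Lipschitz functional on broken curves.

The problem is *windowed* if it splits at $h=1$. It is *stepwise* if it splits at every $h=1/N$ with the same constants. It is *additive* if it is stepwise with $\Sigma_0=0$, $\psi_k(\Sigma,x)=\Sigma+\ell_k(x)$, and $\sum_k\sup|\ell_k|\le H$ for a known $H$. These suprema range over pieces in the reachable set.

**Example 4.2.** The problems in Definition 5.14 of Deshpande and How are windowed; their final read-out is absorbed into the last update. Predicates of the form $\min_t\bar g(t,x(t))$, with $\bar g$ Lipschitz in $x$, split at every step. They include moving obstacles, visibility constraints and state bounds. With such predicates, running maxima and minima of Lipschitz functions give stepwise problems. Integrals of Lipschitz running costs, with discounting and terminal costs allowed, give additive problems.

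The notation $\widetilde O$ hides a power of $\log(2K(1+H)/\delta)$ that depends only on $n$.

### 4.2 Flat Systems as a Special Case

A flat platform, control-affine or not, has outputs $z_1,\dots,z_d$ of orders $r_1,\dots,r_d$. Take as state the jet $x=(z_i^{(k)})_{0\le k<r_i}$ and as input $u=(z_i^{(r_i)})_i$. Then (1) consists of $d$ integrator chains, with $n=\sum r_i$ and $m=d$.

The physical input $\Psi_u(x,u)$ must lie in a set $U$. Deshpande and How assume that $\Psi_u$ is $L_\Psi$-Lipschitz on the envelope $|z_i^{(k)}|\le2M$, $1\le k\le r_i$. Let $D$ be the part of this envelope where $\Psi_u\in U$. We call this the *flat case*. Assumption (i) holds, and $\mathcal V=O(K^d)$.

Their benchmark $J^*_{M,\gamma,\varepsilon}$ is the infimum over trajectories with these derivatives bounded by $M$, predicate margin $\gamma$, and physical input margin $\varepsilon\le L_\Psi M$. Each such trajectory is $(\varepsilon/L_\Psi)$-eroded in our sense.

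## 5 Balanced Tree Search: Accuracy and Complexity

### 5.1 Overview of Results

The search needs one property of a reference trajectory: small errors can be halved within unit time. Section 5.2 shows that short constant commands then track the reference, even when pruning displaces the state, provided the partial sums of the displacements stay small. Section 5.3 gives a pruning rule that achieves this and states the main theorem. Section 5.4 verifies the property for several classes of systems, and Section 5.5 gives the lower bounds.

### 5.2 Correction with Short Commands

The following definition abstracts the Margin Correction lemma of Deshpande and How.

**Definition 5.1 (Correctability).** Let $0<\sigma\le\delta\le1$. A trajectory $x^*$ on $[0,K]$ is *$(\sigma,\delta)$-correctable* if the following holds for every integer $0\le j<K$. From every state within $\sigma$ of $x^*(j)$ there is a $\sigma$-eroded trajectory $y$ on $[j,j+1]$ with
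$$\sup_t|y(t)-x^*(t)|\le\delta/2,\qquad |y(j+1)-x^*(j+1)|\le\sigma/2.$$

A *command* is an input held constant for time $h=1/N$. We use the command set $\mathcal A=\{-1,1\}^m$ for box inputs and $\mathcal A=h\mathbb Z^m\cap[-L,L]^m$ otherwise. Let $\Phi_a(x)$ be the endpoint of command $a$ from $x$.

**Lemma 5.2 (Tracking under balanced jumps).** *There is $C_1=C_1(n,L)\ge2L$ with the following property. Let $h\le\rho\le\sigma/C_1$, let $x^*$ be $(\sigma,\delta)$-correctable, and let $|x_0-x^*(j)|\le\sigma$ for an integer $j<K$. Then there are commands $a_0,\dots,a_{N-1}$ such that, whenever $0\le k\le N$ and states $x_1,\dots,x_k$ satisfy*
$$\Big|\sum_{i=0}^{l-1}\big(x_{i+1}-\Phi_{a_i}(x_i)\big)\Big|\le2\rho\qquad(1\le l\le k),\tag{3}$$
*the following hold.*

1. *If $k<N$, the rollout of $a_k$ from $x_k$ is admissible and stays within $\delta$ of $x^*$ on $j+I_k$.*
2. *If $k=N$, then $|x_N-x^*(j+1)|\le\sigma$.*

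### 5.3 Balanced Pruning

Suppose the problem is additive. For an integer $q$, set
$$h=q^{-6},\qquad\lambda=q^{-4}.$$
Each unit window has $N=q^6$ steps, grouped into *epochs* of $q^2$ steps and duration $\lambda$. To each center $c\in\lambda\mathbb Z^n$ that is used, assign a basis $B(c)$ of $\mathbb R^n$.

- For box inputs, $B(c)=q^{-8}[\,F(c)\mid F^\perp\,]$, where $F^\perp$ is an orthonormal basis of the orthogonal complement of the range of $F(c)$.
- Otherwise, take an orthonormal basis whose first $m$ vectors span a space containing that range. Scale these vectors by $q^{-9}$ and the others by $q^{-8}$.

The *witnesses* of $c$ at step $k$ are the points of the moving lattice
$$\Gamma_k(c)=khf_0(c)+B(c)\mathbb Z^n.$$

**Procedure 5.3 (Balanced pruning).** Fix a radius $\rho$ and penalties $\phi_0,\dots,\phi_N$. A node stores its parent and command, a state $x$, a cost $\Sigma$, a center $c$, and an *offset* $e\in\mathbb R^n$. Start from $x_{\rm init}$ with cost $0$. In each window, for $k=0,\dots,N-1$, do the following.

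1. If $k=0$, set $e=0$ at every current node. If step $k$ begins an epoch, set each node's center to a point of $\lambda\mathbb Z^n$ nearest its state.
2. Roll out every command from every current node. Keep the admissible rollouts that satisfy the predicates of this step. Write $x'$ and $\Sigma'$ for the endpoint and updated cost.
3. Choose a cell of $\Gamma_{k+1}(c)$ containing the *target* $x'+e$. For each of its $2^n$ corners $b$, form the candidate $(x',\Sigma',c,e')$ with $e'=b-x'$. Discard it if $|e'|>\rho$.
4. For each pair $(c,b)$, retain one candidate minimizing $\Sigma'+\phi_{k+1}(e')$.

At time $K$, return the path to a node of least $\Sigma$.

Only offsets are rounded, so every tree path is a trajectory. Each rollout incurs a bounded number of arithmetic and dictionary operations and evaluations of $f_0,F$.

**Lemma 5.4 (Rounding variance).** *There is $C_0=C_0(n,L)\ge1$ such that, for $q\ge C_0$ and any radius and penalties, each target $z$ at step $k$ is the mean of a random corner $b$ of its cell with*
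$$|b-z|\le h,\qquad \mathbb E|b-z|^2\le\beta_kh^2.$$
*Here $\beta_k=C_0\lambda$ if step $k$ begins an epoch, and $\beta_k=C_0h$ otherwise.*

In particular, $\sum_{k<N}\beta_k\le2C_0$. Randomness is used only in the analysis. Now set
$$\theta=\frac{\delta\exp(-2C_0)}{2nK},\qquad\Lambda=\log\frac{4H+2}{\theta}.$$
Let $q\ge C_0$ be the least integer with $q^6\ge\max(C_1\Lambda/\sigma,\Lambda^3)$, and put
$$\rho=\Lambda h,\qquad \phi_k(e)=\theta\exp\Big(\sum_{l=k}^{N-1}\beta_l\Big)\sum_{i=1}^n\cosh\frac{e^{(i)}}{h},\tag{4}$$
where $e^{(i)}$ is the $i$th coordinate. These choices give $h\le\rho\le\min(\sigma/C_1,\lambda)$.

**Theorem 5.5 (Balanced tree optimality).** *Let $0<\sigma\le\delta\le1$. Suppose there is a $(\sigma,\delta)$-correctable trajectory from $x_{\rm init}$ with $g\ge L_g\delta$ for all $g\in\mathcal G$, and let $J^*$ be the infimum of $J$ over such trajectories. In each case below, a deterministic forward search returns a trajectory feasible for (2) with*
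$$J\le J^*+(L_J+1)\delta.$$

| | Problem class | Nodes | Rollouts per node |
|---|---|---|---|
| (a) | Additive, box inputs | $\widetilde O(K\mathcal V\sigma^{-(4n/3+1)})$ | $2^m$ |
| (b) | Additive | $\widetilde O(K\mathcal V\sigma^{-(4n/3+m/6+1)})$ | $\widetilde O(\sigma^{-m})$ |
| (c) | Stepwise | $O(K\mathcal V\sigma^{-(2n+1)})$ | $O(\sigma^{-m})$ |
| (d) | Windowed | $O(K\mathcal V\sigma^{-n})$ | $\exp O(\sigma^{-1}\log(2/\sigma))$ |

*The constants depend only on $n$ and $L$. Cases (a) and (b) use Procedure 5.3. Cases (c) and (d) use ordinary dominance pruning and have gap $L_J\delta$.*

### 5.4 Correctable Systems

It remains to relate $\sigma$ to $\delta$. For bounded $D$, let $\bar X$ be the closure of its state projection and let $\bar u=\sup_D|u|$. An *arc* is a solution of (1) on $[0,1]$ that stays in $\bar X$ and has $|u|\le\bar u$. From here on, constants may depend on the system and on $D$, but not on $K$ or $\delta$.

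**Theorem 5.6 (Uniform correction).** *In each case below there is $\kappa>0$ such that, for all $K$ and $0<\delta\le1$, every $\delta$-eroded trajectory is $(\kappa\delta^r,\delta)$-correctable.*

1. *The flat case, with $r=1$.*
2. *Smooth fields, bounded $D$, and no singular arc, with $r=1$.*
3. *Smooth fields, bounded $D$, and no Goh arc, with $r=2$.*
4. *Smooth fields, $f_0=0$, and bounded $D=X\times U$ with $0\in\operatorname{int}U$, when brackets of length at most $r$ span $\mathbb R^n$ on $\bar X$.*

Case 2 contains fully actuated mechanical systems: an adjoint whose velocity component vanishes identically is zero. Case 3 contains the first-order unicycle, including zero speed, where its flatness maps are singular. Case 3 is also the typical one.

**Proposition 5.7 (Genericity).** *Let $D$ be bounded and $m\ge2$. Among smooth tuples $(f_0,\dots,f_m)$ with $\operatorname{rank}F=m$ on $\bar X$, those with no Goh arc form an open dense set. The topology is that of $C^\infty$ convergence on a closed ball with $\bar X$ in its interior.*

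Substituting $\sigma=\kappa\delta^r$ in Theorem 5.5 gives the total work.

**Corollary 5.8 (Polynomial work).** *Let $0<\delta\le1$. Let $J^*_\delta$ be the infimum of $J$ over $\delta$-eroded trajectories from $x_{\rm init}$ with all predicates at least $L_g\delta$, and suppose one exists. A feasible trajectory of cost at most $J^*_\delta+(L_J+1)\delta$ is found*

1. *in the flat case, for the problem classes and within the bounds of the last three rows of Table 1;*
2. *in cases 2–4 of Theorem 5.6, for additive problems with box inputs, in $\widetilde O(K\delta^{-r(4n/3+1)})$ rollouts;*
3. *in cases 2–4, for all stepwise problems, in $O(K\delta^{-r(2n+m+1)})$ rollouts.*

In the flat case, $J^*_\delta\le J^*_{M,\gamma,\varepsilon}$ whenever $\delta\le\min(\varepsilon/L_\Psi,\gamma/L_g)$. The certificate is therefore that of Deshpande and How, up to constants. Theorem 5.5(d) recovers their node bound for their full problem class. Cases (a)–(c) keep more nodes than DFT\* but need exponentially fewer rollouts.

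### 5.5 The Necessary Number of Evaluations

Call a problem *pointwise* if
$$J=\int_0^K\ell(t,x(t))\,dt,\qquad \mathcal G=\{g\},\qquad g=\min_t\bar g(t,x(t)),$$
where $\ell,\bar g$ are $1$-Lipschitz on $\mathbb R^{n+1}$ and accessible only by point evaluation. A bound for $|\ell|$ on the reachable set is known.

**Theorem 5.9 (Evaluation complexity).**

1. *For pointwise problems, Procedure 5.3 can be run within the same rollout bounds using $O(K\mathcal V\delta^{-(n+1)})$ evaluations. For every $(\sigma,\delta)$-correctable $x^*$ from $x_{\rm init}$ with $g(x^*)\ge3\delta$, it returns a feasible trajectory of cost at most $J(x^*)+4K\delta$.*

*For the lower bounds, take any $d$ integrator chains starting at $0$, with $|z_i^{(k)}|\le1$ for $1\le k\le r_i$. Allow randomized algorithms that succeed with probability $2/3$.*

2. *Let $K\ge2$ and let $\delta$ be sufficiently small. Finding a feasible trajectory of a pointwise problem requires $\Omega(K^{d+1}\delta^{-(n+1)})$ evaluations in the worst case, even if a $\tfrac12$-eroded trajectory with $g\ge3\delta$ is promised.*
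3. *For windowed problems with $K=L_J=1$ and no predicates, achieving a gap below $\delta$ requires $2^{\Omega(1/\delta)}$ evaluations of $J$ in the worst case, even if an optimal trajectory is $\tfrac12$-eroded.*

Parts 1 and 2 match in the flat case, where $\mathcal V=O(K^d)$. Part 3 shows that some hypothesis beyond unit windows is needed for polynomial work.

## 6 Conclusion

For flat systems of fixed dimension and problems that split over short steps, forward search attains the certificate of Deshpande and How with work polynomial in both horizon and inverse accuracy. On bounded domains, a generic controllability condition can replace flatness when there are at least two independent inputs.

Several limitations remain. The benchmark has margins, and the constants grow rapidly with $n$ and $L$. We have not implemented the search. For pointwise problems on flat systems, the evaluation count and the horizon exponent are optimal, but we do not determine the best accuracy exponent for total work. For integrator chains with box inputs, it lies between $n+1$ and $4n/3+1$.

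## Appendix A: Proofs

### A.1 Proof of Lemma 5.2 (Tracking under Balanced Jumps)

Shift time so that $j=0$. Let $y$, with input $\nu$, be the trajectory from $x_0$ given by Definition 5.1. For a state $z$, put
$$\mathcal A(z)=\{a\in\mathcal A:\ (x,a)\in D\text{ whenever }|x-z|\le\sigma\}.$$
If $(z,u)\in D^\sigma$, then $u$ is within $h$ of $\operatorname{conv}\mathcal A(z)$. Indeed, for box inputs $\mathcal A(z)$ contains all vertices of the box, and otherwise it contains a point of $h\mathbb Z^m$ nearest to $u$.

Let $\mathcal A_k=\bigcup_{t\in I_k}\mathcal A(y(t))$. Distance to a convex set is a convex function, so the mean of $\nu$ over $I_k$ is within $h$ of some $p_k\in\operatorname{conv}\mathcal A_k$. Apply Theorem 3.1 to the sets $(\mathcal A_k-p_k)/(2L)$. This gives $a_k\in\mathcal A_k$ such that all partial sums of $a_k-p_k$ have norm at most $4mL$.

Let $a(t)=a_k$ on $I_k$. Then $\int_0^t(a-\nu)=O(h)$ on $[0,1]$. Since $F(y(t))$ is bounded and Lipschitz, integration by parts gives
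$$\int_0^tF(y)(a-\nu)=O(h).$$

Let $x(t)$ be the rollout of $a_l$ from $x_l$ on $I_l$, and let $Z_l$ be the sum in (3), with $Z_0=0$. For $t\in I_l$ and $l\le\min(k,N-1)$,
$$x(t)-y(t)=Z_l+\int_0^t\big(f(x,a)-f(y,a)\big)+\int_0^tF(y)(a-\nu).$$
Grönwall's inequality gives $|x(t)-y(t)|\le C\rho$. If $k=N$, the same identity with $Z_N$ gives $|x_N-y(1)|\le C\rho$, after enlarging $C$.

Take $C_1=2(C+L)$. For $k<N$, choose $t'\in I_k$ with $a_k\in\mathcal A(y(t'))$. On $I_k$ we have $|x(t)-y(t')|\le C\rho+Lh\le\sigma$, so the rollout is admissible. Both distance claims follow from $C\rho\le\sigma/2$ and Definition 5.1. ∎

### A.2 Proof of Lemma 5.4 (Rounding Variance)

For box inputs, every center is within $\lambda$ of the closure of $X$. Hence $|F(c)u|\ge|u|/(2L)$ for large $q$, and $B(c)$ is invertible with $\|B(c)^{-1}\|=O(q^8)$.

Write $z=(k+1)hf_0(c)+B(c)\zeta$. Round each $\zeta_i$ to one of the two adjacent integers of the chosen cell, with mean $\zeta_i$. The error has size at most $1$ and variance at most $\operatorname{dist}(\zeta_i,\mathbb Z)$.

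All columns of $B(c)$ have length $O(q^{-8})$. Thus $|b-z|=O(q^{-8})$, which is at most $h$ for large $q$. Since $q^{-16}=\lambda h^2$, this also settles the first step of an epoch.

At any other step, the parent satisfies $x+e\in\Gamma_k(c)$. Its ancestor at the start of the epoch was within $\lambda$ of $c$, and speeds are at most $L$. The whole rollout is therefore within $O(\lambda)$ of $c$, so
$$x'-x=hf_0(c)+hF(c)a+O(h\lambda).$$
Consequently $z$ is within $O(q^{-10})$ of a point of $\Gamma_{k+1}(c)+hF(c)a$.

For box inputs, $hF(c)a=B(c)(q^2a,0)$ is a lattice vector. Every $\zeta_i$ is then within $O(q^{-2})$ of an integer, and
$$\mathbb E|b-z|^2=O(q^{-16}q^{-2})=O(h^3).$$

In the general case, $hF(c)a$ affects only the first $m$ coordinates of $\zeta$. Their columns have length $q^{-9}$, so they contribute $O(q^{-18})$. By orthogonality, the other coordinates are again within $O(q^{-2})$ of integers, so they also contribute $O(q^{-18})=O(h^3)$. ∎

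### A.3 Proof of Theorem 5.5 (Balanced Tree Optimality)

*Tree size in (a) and (b).* Centers lie within $\lambda$ of the reachable set, so there are $O(\mathcal V\lambda^{-n})$ of them. A retained candidate has $|b-c|\le\rho+O(\lambda)=O(\lambda)$. Lattice cells have diameter $O(\lambda)$, so each center has $O(\lambda^n/|\det B(c)|)$ occupied witnesses per step.

The determinant is of order $q^{-8n}$ for box inputs and $q^{-8n-m}$ otherwise. There are $Kq^6$ steps, and $q^6=\widetilde O(1/\sigma)$. This gives the node bounds. Each node is expanded by $|\mathcal A|$ rollouts.

*Two properties of the penalty.* By (4) and the definition of $\Lambda$,
$$\phi_k(e)\le2H+1\quad\Longrightarrow\quad|e|\le\rho.\tag{5}$$
Let $\eta=b-z$ be the random error of Lemma 5.4. Since $\exp(s)\le1+s+s^2$ for $|s|\le1$, we have $\mathbb E\exp(\pm\eta^{(i)}/h)\le1+\beta_k\le\exp\beta_k$. Therefore
$$\mathbb E\,\phi_{k+1}(v+\eta)\le\phi_k(v)\qquad\text{for every }v\in\mathbb R^n.\tag{6}$$

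*The induction.* Fix a reference $x^*$ as in the theorem. We select one retained node at each depth and one accepted rollout from it. The next node need not be the endpoint of that rollout, so the selected rollouts form a broken curve.

Let $\Sigma$ be the cost stored at the selected node, and let $S$ be the total cost of the previously selected rollouts. Each is a sum of one step cost per step, so $|\Sigma-S|\le2H$. At integer times $j$ we maintain
$$|x-x^*(j)|\le\sigma,\qquad\Sigma-S\le j\delta/K.\tag{7}$$
This holds at the root.

Assume (7) at time $j$. Take the commands $a_k$ of Lemma 5.2 for the selected state $x_0$. Write $x_k,e_k,\Sigma_k,S_k$ for the data at step $k$ of this window. We also construct vectors $\mu_k$, starting from $\mu_0=e_0=0$, such that
$$P_k:=\Sigma_k-S_k+\phi_k(e_k)+\phi_k(\mu_k)\le(j+1)\delta/K,\tag{8}$$
$$\sum_{i<k}\big(x_{i+1}-\Phi_{a_i}(x_i)\big)=\mu_k-e_k.\tag{9}$$
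Both hold at $k=0$, because $2\phi_0(0)\le\delta/K$.

Suppose they hold through step $k<N$. The right side of (8) is at most $1$, so (5) gives $|e_l|,|\mu_l|\le\rho$ for all $l\le k$. Then (9) gives (3). By Lemma 5.2, the rollout of $a_k$ from $x_k$ is admissible and within $\delta$ of $x^*$. It passes the predicates because $x^*$ has margin $L_g\delta$ on every step.

Select this rollout. Its endpoint is $x'=\Phi_{a_k}(x_k)$, and its updated cost satisfies $\Sigma'-S_{k+1}=\Sigma_k-S_k$. Apply (6) with $v=e_k$ and $v=\mu_k$, and add. Some corner $b=x'+e_k+\eta$ then satisfies
$$\Sigma'-S_{k+1}+\phi_{k+1}(e_k+\eta)+\phi_{k+1}(\mu_k+\eta)\le P_k.\tag{10}$$
By (5), $|e_k+\eta|\le\rho$, so this candidate is not discarded.

Select the node retained for its pair $(c,b)$, and put $\mu_{k+1}=\mu_k+\eta$. The retention rule gives
$$\Sigma_{k+1}+\phi_{k+1}(e_{k+1})\le\Sigma'+\phi_{k+1}(e_k+\eta).$$
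Together with (10), this proves $P_{k+1}\le P_k$. The two candidates share the witness $b$, so
$$x_{k+1}-x'=e_k+\eta-e_{k+1}=(\mu_{k+1}-e_{k+1})-(\mu_k-e_k).$$
This proves (9) at $k+1$.

At $k=N$, condition (3) follows in the same way. Lemma 5.2(2) and (8) then give (7) at time $j+1$.

*Optimality in (a) and (b).* The completed broken curve is within $\delta$ of $x^*$, so $S\le J(x^*)+L_J\delta$. By (7), the last selected node has cost at most $S+\delta$. Every path of full depth is feasible, and its stored cost is its true cost. The output does not depend on $x^*$, so we may take the infimum over references.

*Case (c).* Take $h=\rho=1/\lceil C_1/\sigma\rceil$. After each step, keep one candidate of least $\Sigma$ in each grid cube of side $h^2$. This leaves $O(K\mathcal Vh^{-2n-1})$ nodes.

Follow the commands of Lemma 5.2, passing after each rollout to the node retained in the cube of its endpoint. Each jump is at most $h^2$, so (3) holds throughout each window. By monotonicity of $\psi_k$, the selected node's aggregate never exceeds that of the broken curve. The final cost is thus at most $J(x^*)+L_J\delta$.

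*Case (d).* Use the same $h$ and $\rho$, roll out all $|\mathcal A|^N$ words over each window, and prune only at integer times, in cubes of side $h$. Each window now has a single jump of size at most $h$. The argument for (c) applies with the unit-window updates and predicates. ∎

### A.4 Proof of Theorem 5.6 (Uniform Correction)

Shift the window to $[0,1]$. Let $(x^*,u^*)$ be $\delta$-eroded, put $\sigma=\kappa\delta^r$, and let $|y(0)-x^*(0)|\le\sigma$. If $\sigma\le\delta/2$, any solution whose state and input stay within $\delta/2$ of $(x^*,u^*)$ is $\sigma$-eroded.

*Case 1.* Integrator chains are controllable linear systems. An input perturbation depending linearly on the initial error removes that error in unit time. The state and input deviations are $O(\sigma)$, so a small $\kappa$ suffices.

*Case 3: a uniform Gramian.* Along an arc $(x,u)$, let $A(t)=D_xf(x(t),u(t))$, and let $T(t)$ be the transition matrix of $A$ from time $t$ to time $1$. Let $Y(t)$ have as columns the $f_i$ and the $[f_i,f_j]$, $1\le i<j\le m$, evaluated at $x(t)$. The matrix
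$$W=\int_0^1TYY^\top T^\top dt$$
is positive definite, since a null vector $p_1$ would give the Goh adjoint $T(t)^\top p_1$.

Any sequence of arcs has a subsequence along which $x$ and $T$ converge uniformly and $u$ converges weak-\*. The equations are affine in $u$, so the limit is an arc with its transition matrix. Hence $W^{-1}$ is bounded uniformly over arcs.

Now work along $(x^*,u^*)$. Put $\zeta_0=(y(0)-x^*(0))/\sigma$ and $\alpha=-Y^\top T^\top W^{-1}T(0)\zeta_0$. Its components $\alpha_i,\alpha_{ij}$ are uniformly bounded, and
$$T(0)\zeta_0+\int_0^1T\Big(\sum_i\alpha_if_i+\sum_{i<j}\alpha_{ij}[f_i,f_j]\Big)dt=0.\tag{11}$$

*Case 3: second-order expansion.* Apply the input $\nu=u^*+\sqrt\sigma\,v+\sigma(\alpha_i)_{i\le m}$, with a bounded $v$ chosen below. Taylor expansion and Grönwall's inequality give
$$y=x^*+\sqrt\sigma\,\xi+\sigma\zeta+O(\sigma^{3/2}),\tag{12}$$
with a constant depending only on the system and $\sup|v|$. Here $\xi(0)=0$, $\zeta(0)=\zeta_0$, and
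$$\dot\xi=A\xi+Fv,\qquad\dot\zeta=A\zeta+\sum_i\alpha_if_i+Q,$$
$$Q=\sum_jv_jDf_j\,\xi+\tfrac12D_x^2f(\xi,\xi).$$
We choose $v$ so that $\xi(1)=0$ and $Q$ supplies the bracket terms of (11).

Partition $[0,1]$ into equal intervals of length $\tau$. On one such interval $I$, let $a_{ij}=\int_I\alpha_{ij}=O(\tau)$. Concatenating circles through the origin in the coordinate planes gives a loop $\omega:[0,1]\to\mathbb R^m$ based at $0$, with Lipschitz constant $O(\sqrt\tau)$ and
$$\int\omega_i\,d\omega_j=a_{ij}\qquad(i<j).$$

Split $I$ into $n+1$ equal parts. Let $w$ traverse $c_l\omega$ on the $l$th part, and put $v=\dot w$. If $\xi$ vanishes at the left end of $I$, its value at the right end is a linear function of $(c_l)\in\mathbb R^{n+1}$ with values in $\mathbb R^n$. Choose $(c_l)$ in the kernel with $\sum c_l^2=1$. By induction, $\xi$ vanishes at every partition point. Moreover,
$$\int_Iw_i\dot w_j=a_{ij}=-\int_Iw_j\dot w_i\quad(i<j),\qquad\int_Iw_i\dot w_i=0,$$
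and both $\sup_I|w|$ and $\int_I|v|$ are $O(\sqrt\tau)$.

The difference $\xi-F(x^*)w$ starts at zero and has derivative $A(\xi-Fw)+O(|w|)$. So $\xi=Fw+O(\tau^{3/2})$ on $I$. The Hessian term of $Q$ therefore integrates to $O(\tau^2)$. Freezing the Lipschitz coefficients $T\,Df_j\,f_i$ on $I$ also costs $O(\tau^2)$. The area identities now give
$$\int_ITQ\,dt=\int_IT\sum_{i<j}\alpha_{ij}[f_i,f_j]\,dt+O(\tau^2).$$
Summing over the intervals and using (11), we obtain $\zeta(1)=O(\tau)$, uniformly in the reference and the initial error.

Fix $\tau$ so that $|\zeta(1)|\le1/4$. Then $v,\xi,\zeta$ are uniformly bounded. By (12), $|y(1)-x^*(1)|\le\sigma/2$ for small $\kappa$. The state and input deviations are $O(\sqrt\sigma)=O(\sqrt\kappa\,\delta)$, which is at most $\delta/2$ for small $\kappa$.

*Case 2.* Use the same argument with $Y=F$ and $v=0$. Then $\xi=0$, $\zeta(1)=0$, and all deviations are $O(\sigma)$.

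*Case 4.* Choose $\epsilon_0>0$ with $[-2\epsilon_0,2\epsilon_0]^m\subset U$. By Theorem 3.3 and time rescaling, we can steer $y(0)$ to $x^*(0)$ with $|\nu|\le\epsilon_0$ in a time $\tau=O(\kappa^{1/r}\delta)$. For $t\ge\tau$, put
$$y(t)=x^*\Big(\frac{t-\tau}{1-\tau}\Big),\qquad\nu(t)=\frac1{1-\tau}\,u^*\Big(\frac{t-\tau}{1-\tau}\Big).$$
Then $y(1)=x^*(1)$ and $|y-x^*|=O(\sigma+\tau)$.

In the first phase, $y$ is within $O(\tau)$ of $x^*(0)$, and $X$ contains the open $\delta$-ball about that point. In the second phase, $(y,\nu)$ is within $O(\tau)$ of a point of $D^\delta$. For small $\kappa$, both phases are therefore $\sigma$-eroded and within $\delta/2$ of $x^*$. ∎

### A.5 Proof of Proposition 5.7 (Genericity)

*Openness.* Suppose a convergent sequence of tuples has Goh arcs, with adjoints normalized by $|p(1)|=1$. Along a subsequence, $(x,p)$ converges uniformly and $u$ converges weak-\*. The limit is a Goh arc of the limiting tuple.

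For density, put $k=2n+1$. Let $\mathcal P$ be the space of polynomial tuples of degree at most some fixed number that is at least $k$. Polynomials are dense, so it suffices to show that almost every tuple in $\mathcal P$ has no Goh arc inside $\{\operatorname{rank}F=m\}$.

*Reduction to smooth arcs.* We use three standard facts (Bochnak et al. 1998). Semialgebraic sets are finite unions of smooth semialgebraic submanifolds. Their projections are semialgebraic and admit semialgebraic sections. Semialgebraic maps are smooth off a subset of smaller dimension.

A Goh pair $(x(t),p(t))$ lies in the semialgebraic set $Z$ defined by $\operatorname{rank}F=m$, $p\ne0$, and the orthogonality conditions. Among the semialgebraic subsets of $Z$ in which it spends a positive measure of time, choose one, $S$, of least dimension. We may take $S$ to be a submanifold.

Almost every time spent in $S$ is an accumulation point of such times, so the velocity is tangent to $S$ at almost all of them. Let $S'\subset S$ be the semialgebraic set where some $u\in\mathbb R^m$ makes the state–adjoint vector field tangent to $S$. The pair spends positive time in $S'$, so $\dim S'=\dim S$.

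On a nonempty open subset of $S$ we can therefore choose such a $u$ smoothly. Integrating the resulting field gives a smooth solution $(x,p,u)$, with $(x,p)\in Z$, on a short interval. After a time shift, either $\dot x(0)\ne0$ or $x$ is constant. We exclude both cases for almost every tuple.

*Moving arcs.* Consider a tuple in $\mathcal P$, initial data $x_0$ and $p_0\ne0$, and a polynomial input $u(t)$ of degree less than $k$. Restrict to the open set where $\operatorname{rank}F(x_0)=m$ and $\dot x(0)\ne0$. Let $\Theta$ list the Taylor coefficients of orders $0,\dots,k-1$ of
$$s_i(t)=\langle p,f_i(x)\rangle\quad(1\le i\le m),\qquad s_*(t)=\langle p,[f_1,f_2](x)\rangle.$$
A smooth moving Goh solution gives a zero of $\Theta$, on replacing its input by a Taylor polynomial.

We claim that $\Theta$ is a submersion. It depends on the fields only through their $k$-jets at $x_0$, so we may use arbitrary smooth local variations $g_i$ of the $f_i$. Choose a smooth function $\tau$ with $\tau(x(t))=t$, and a vector $b$ with $\langle p_0,b\rangle=1$. Always take
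$$g_0=-\sum_{i=1}^m(u_i\circ\tau)\,g_i.$$
This leaves $x(t)$ unchanged and varies $D_xf$ along it by $-\sum_i\dot u_i\,g_i\,\nabla\tau^\top$. For $0\le l<k$, use two kinds of variation, with all unmentioned $g_i$, $i\ge1$, equal to zero.

- Take $g_i=\tau^lb$. The variation of $p$ is $O(t^{l+1})$. Thus $s_i$ varies by $t^l+O(t^{l+1})$, while each other $s_j$, $1\le j\le m$, varies by $O(t^{l+1})$.
- One of $f_1(x_0),f_2(x_0)$, say the first, is not parallel to $\dot x(0)$. Choose a function $\chi$ vanishing on the curve with $d\chi(f_1)=1$ at $x_0$, and take $g_2=\chi\tau^lb$. This leaves $p,s_1,\dots,s_m$ unchanged and varies $s_*$ by $t^l+O(t^{l+1})$.

These variations form a triangular system with unit diagonal, which proves the claim. So $\Theta^{-1}(0)$ has codimension $(m+1)k$. The variables $(x_0,p_0,u)$ have dimension $2n+mk<(m+1)k$, so its projection to $\mathcal P$ has measure zero.

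*Constant arcs.* Here $f(x,u)=0$, and $u$ is constant because $F(x)$ has rank $m$. Put $A=D_xf(x,u)$. Then $p(0)$ annihilates the smallest $A$-invariant subspace $E$ containing $f_1(x),\dots,f_m(x)$ and $[f_1,f_2](x)$. Hence $E$ has some codimension $j\ge1$.

For fixed $(x,u)$, the map from tuples to
$$\big(f_1(x),\dots,f_m(x),\ [f_1,f_2](x),\ f(x,u),\ A\big)$$
is a submersion where $f_1(x)\ne0$. To see this, vary in turn the values $f_i(x)$, the matrix $Df_2(x)$, the value $f_0(x)$, and the matrix $Df_0(x)$.

Membership of the $m+1$ vectors in $E$, the equation $f(x,u)=0$, and invariance of $E$ therefore impose $j(m+1)+n+j(n-j)$ independent conditions. The variables $(x,u,E)$ have the smaller dimension $n+m+j(n-j)$. The exceptional tuples again have measure zero. ∎

### A.6 Proof of Theorem 5.9 (Evaluation Complexity)

*Part 1.* Round the initial time and state of each admissible rollout to a nearest point of $\delta\mathbb Z^{n+1}$. Evaluate $\bar g$ and $\ell$ there once, and store the values. Only $O(K\mathcal V\delta^{-n-1})$ points occur.

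Since $Lh\le\delta/2$, the graph of the rollout lies within $\delta$ of its grid point. Accept the rollout if the stored $\bar g$ is at least $\delta$, and charge it $h$ times the stored $\ell$. Accepted rollouts satisfy the true predicate. Every admissible rollout within $\delta$ of $x^*$ is accepted.

The induction of Section A.3 applies to these charges, with $H=K(1+\sup|\ell|)$ and the supremum taken over the reachable set. Its broken curve is charged at most $J(x^*)+2K\delta$, and the output at most $\delta$ more. The true cost of the output exceeds its charge by at most $K\delta$. The total is at most $J(x^*)+4K\delta$.

*Part 2: separated trajectories.* Put $\epsilon=6\delta$. For each chain, choose a real linear differential equation of order $r_i$ with constant coefficients and distinct roots on the imaginary axis. Let $\zeta=(\zeta_1,\dots,\zeta_d)$ solve these equations. The flow of its jet is bounded forward and backward in time, so it preserves distances up to a constant factor.

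Fix a smooth $\chi$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Consider the outputs
$$z(t)=\chi(2t/K)\,(j+\zeta(t)).$$
Here $j\in\mathbb Z^d$ satisfies $|j|\le cK$, and the initial jet of $\zeta$ lies in $C\epsilon\mathbb Z^n\cap[-c,c]^n$.

For small $c$, all derivatives of orders $1,\dots,r_i$ are bounded by $1/2$, and $|\zeta|\le1/4$. For large $C$ and small $\delta$, the jets are pairwise at least $7\epsilon$ apart at each time in $[K/2,K]$. We obtain $P=\Omega(K^d\delta^{-n})$ trajectories $x_1,\dots,x_P$, each $\tfrac12$-eroded and $\tfrac12$-Lipschitz. Extend them by constants outside $[0,K]$.

*Part 2: hidden obstacles.* Let $t_l=K/2+7\epsilon l$ for $1\le l\le Q=\lfloor K/(14\epsilon)\rfloor$, and put $o_{p,l}=(t_l,x_p(t_l))$. For a set $\mathcal B$ of blocked pairs $(p,l)$, take $\ell=0$ and let $2\bar g(t,x)$ be the minimum of
$$\epsilon,\qquad\max\Big\{\frac K2+\epsilon-t,\ \epsilon-\min_p|x-x_p(t)|\Big\},\qquad\min_{(p,l)\in\mathcal B}|(t,x)-o_{p,l}|-2\epsilon.$$
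Then $\bar g$ is $1$-Lipschitz. After time $K/2+\epsilon$, a feasible trajectory stays within $\epsilon$ of a single $x_p$, and this $p$ can have no blocked pair. Conversely, if $p$ has no blocked pair, then $g(x_p)=\epsilon/2=3\delta$.

Say that an evaluation *probes* $(p,l)$ if it is within $3\epsilon$ of $o_{p,l}$. It probes at most one pair, and its value depends on $\mathcal B$ only through that pair.

Choose $l_1,\dots,l_P$ uniformly from $\{1,\dots,Q\}$ and $p^*$ uniformly from $\{1,\dots,P\}$, all independently. Block $(p,l_p)$ for every $p\ne p^*$. By averaging, it suffices to treat a deterministic algorithm that stops after at most $T$ evaluations.

Run it first on the instance in which all $P$ pairs $(p,l_p)$ are blocked. Given the other indices, its probes along $x_p$ follow a fixed sequence until it hits $l_p$. So it hits $l_p$ within the first $Q/4$ such probes with probability at most $1/4$. At most $4T/Q$ values of $p$ receive more probes than that. The expected number of blocked pairs found is thus at most $P/4+4T/Q$.

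Unless this run finds $(p^*,l_{p^*})$, it coincides with the run on the true instance. Its output identifies at most one $p$ and is independent of $p^*$. The success probability is therefore at most
$$\frac14+\frac{4T}{PQ}+\frac1P.$$
For small $\delta$ we have $P\ge12$. Success with probability $2/3$ then forces $T\ge PQ/12=\Omega(K^{d+1}\delta^{-n-1})$.

*Part 3.* Take $b=\lfloor1/(4\delta)\rfloor$ consecutive intervals of length $4\delta$ in $[0,1]$. On each, let the first input be $\pm1/2$ on the first half and its negative on the second half. Set all remaining input values to zero. This gives $2^b$ trajectories that are $\tfrac12$-eroded and pairwise at least $2\delta$ apart.

Choose one of them, $x^\circ$, uniformly, and put
$$J(x)=\min\Big\{\delta,\ \sup_t|x(t)-x^\circ(t)|\Big\}.$$
The optimum is $0$. Any given curve has cost below $\delta$ for at most one choice of $x^\circ$, and otherwise has cost exactly $\delta$. An algorithm making $T$ evaluations thus succeeds with probability at most $(T+1)2^{-b}$. ∎
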